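# A Sharp Stein Threshold for the Nuclear Norm Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix can be denoised without tuning by placing the prior $e^{-\lambda\|X\|_*}$ on it and a half Cauchy prior on $\lambda$. Segert and Wycoff (2025) proposed this method and never saw it do worse than the raw data. We determine when that is guaranteed. For $n\times m$ matrices in Gaussian noise of known variance, with $n\le m$ and $m$ above an absolute constant, the posterior mean has smaller risk than the raw data at every true matrix if and only if $m\ge n+2$. It is then both minimax and admissible. For square matrices the guarantee fails, but by at most $O(\sqrt n)$ out of a risk of $n^2$, and only at very strong signals. The Bayesian lasso with the same hyperprior is minimax in no dimension. The proof rests on a repulsion inequality for the singular values of a posterior draw.

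## 1 Introduction

A radiologist cleans up a scan of which no clean copy exists; a geneticist smooths an expression matrix that will not be measured again. Neither can check the result against the truth. Before relying on a low rank method, both would like to know that it does no harm if the low rank assumption is wrong.

Suppose we observe $Y=X+Z\in\mathbb R^{n\times m}$, where $Z$ has iid standard normal entries. Segert and Wycoff (2025) studied the nuclear norm distribution $\mathrm{NND}(\lambda)$, whose density is proportional to $\lambda^{nm}e^{-\lambda\|X\|_*}$. They proposed to estimate $X$ by its posterior mean $\hat X$ under the hierarchy
$$X\mid\lambda\sim \mathrm{NND}(\lambda),\qquad \lambda\sim h, \tag{1}$$
with $h$ heavy tailed. Their article ends by noting, with surprise, that the method never lost to the naive estimate $Y$ on their image benchmark.

The decision theoretic form of this observation is minimaxity: is $\mathbb E\|\hat X-X\|_F^2\le nm$ for every $X$? There is reason for doubt. No fixed $\lambda$ has this property, since it leaves a squared bias of $n\lambda^2$ at large matrices of full rank. For the $\ell_1$ norm, as we will see, learning $\lambda$ does not restore it.

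We show that for the nuclear norm it does, exactly when the two dimensions differ by at least two, apart from finitely many sizes that we leave open. We also bound the damage in the remaining shapes.

## 2 Background

We review minimax Bayes estimation, and then what is known about the NND as a prior.

Stein (1981) showed that a Bayes estimator of a normal mean is minimax if the square root of its marginal density is superharmonic. Proper priors with minimax Bayes rules go back to Strawderman (1971). They are harder to find than improper ones, because their marginals cannot themselves be superharmonic (Fourdrinier et al., 1998). Recent work treats multiple shrinkage (Bhagwat et al., 2026) and neural network priors (Coulson and Wells, 2026).

For matrices, Efron and Morris (1972) gave a singular value shrinker that dominates $Y$ when $m\ge n+2$. Matsuda and Komaki (2015) studied an improper superharmonic prior under the same condition, and Tsukuma (2008) obtained admissible minimax rules from Gaussian hierarchies. In this literature the prior is usually designed so that a differential inequality can be checked at every data point. Here the prior is dictated by a penalty, and our argument averages over the noise.

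Less is known about the NND. Dalalyan et al. (2018) proved oracle inequalities for a tempered posterior mean with a prescribed penalty. Pereyra (2016) and Tolbert (2026) gave samplers for nuclear norm posteriors. Donoho and Gavish (2014) computed the worst case risk of the posterior mode, with the penalty tuned to a known rank. We know of no earlier minimaxity result for (1).

## 3 Theoretical Analysis

Let $n\le m$, $N=nm$ and $\nu=m-n$. Write $\rho=\|\cdot\|_*$, write $|\cdot|$ for the Frobenius norm, and let $R(X)=\mathbb E|\hat X-X|^2$. The letters $c,C$ denote positive absolute constants that may change between uses.

We assume that $h$ is a positive $C^1$ probability density for which $\ell(\lambda)=1+\lambda h'(\lambda)/h(\lambda)$ satisfies
$$|\ell|\le1,\qquad \ell(\lambda)\le-\tfrac14\ \text{ for }\lambda\ge3,\qquad \ell_0=\ell(0+)\text{ exists}. \tag{2}$$
Integrability forces $\ell_0\ge0$. Condition (2) holds if $\lambda$ is standard half Cauchy. It also holds if $\sqrt\lambda$ is, which is the prior that the augmented sampler of Segert and Wycoff implements.

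**Theorem 3.1.** *Put $e_X=\big(1+\|X\|_*/(n\sqrt m)\big)^{-2}$. There is an absolute constant $m_0$ for which the following hold.*

*(a) At every size, $\hat X$ is admissible. It is not minimax if $n(m-n-1)<2+\ell_0$, and in particular if $m\le n+1$.*

*(b) If $m\ge m_0$ and $m\ge n+2$, then for every $X$,*
$$R(X)\le N-cNe_X^3-c\,n(m-n-1)\,e_X .$$

*(c) If $m\ge m_0$ and $m\le n+1$, then for every $X$,*
$$R(X)\le N-cNe_X^3+C\sqrt n .$$

By (c), a square matrix is still estimated better than by $Y$ whenever $\|X\|_*\le cn^{7/4}$. This includes every matrix whose root mean square entry is at most $cn^{1/4}$ noise standard deviations.

### 3.1 Basic Properties

Throughout, $X$ is the fixed truth and $(x,\lambda)$ is a draw from the posterior given $Y$. The symbol $\mathbb E$ refers to the joint law of $(Y,x,\lambda)$, and $\mathbb E_\lambda$ to the posterior of $x$ given $Y=y$ and $\lambda$.

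Let $x=\sum_i s_iu_iv_i^\top$ with $s_1\ge\dots\ge s_n\ge0$. A *spectral field* is a map $w(x)=\sum_iw_i(s)u_iv_i^\top$. The Jacobian of the SVD is proportional to $\prod_is_i^\nu\prod_{i<j}(s_i^2-s_j^2)$, which gives the standard formula (see Candès et al., 2013)
$$\operatorname{div}w=\sum_i\partial_iw_i+\nu\sum_i\frac{w_i}{s_i}+\sum_{i\ne j}\frac{s_iw_i-s_jw_j}{s_i^2-s_j^2}. \tag{3}$$
The field $\nabla\rho$ has all coefficients equal to one. The nonzero eigenvalues of $\nabla^2\rho$ are $2/(s_i+s_j)$ for $i<j$, and $1/s_i$ with multiplicity $\nu$. Thus $\Delta\rho=A(x,0)$, where
$$A(x,z)=\sum_{i\ne j}\frac1{s_i+s_j+2z}+\nu\sum_i\frac1{s_i+z}.$$

When $m=n$, spectral fields can jump across $\{s_n=0\}$. The distributional Laplacian $\Delta\rho$ then has an extra part $\varsigma\ge0$, equal to twice the surface measure of this set, and (3) has the extra part $w_n\varsigma$. Expectations of $\Delta\rho$ and $\operatorname{div}w$ always include these parts, integrated against the continuous density of $x$.

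Let $p_\lambda$ be the marginal density of the data under $\mathrm{NND}(\lambda)$, and put
$$g_\lambda=-\nabla\log p_\lambda=y-\mathbb E_\lambda x=\lambda\mathbb E_\lambda\nabla\rho,\qquad \psi(\lambda)=\mathbb E_\lambda\rho(x).$$
The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}f\le\mathbb E\langle(\nabla^2U)^{-1}\nabla f,\nabla f\rangle$ under a density $e^{-U}$ with $\nabla^2U\succ0$. It applies here with $\nabla^2U=I+\lambda\nabla^2\rho$, after replacing $\rho$ by $\sum_i(s_i^2+z^2)^{1/2}$ and letting $z\to0$.

We have $\nabla g_\lambda=I-\operatorname{Cov}_\lambda(x)$, $\partial_\lambda g_\lambda=\operatorname{Cov}_\lambda(x,\rho)$ and $\psi'=-\operatorname{Var}_\lambda\rho$. Therefore
$$\begin{gathered}0\preceq\nabla g_\lambda\preceq I,\qquad |g_\lambda|\le|y|,\qquad \operatorname{div}g_\lambda\ge\lambda\mathbb E_\lambda A(x,\lambda),\\ |\partial_\lambda g_\lambda|\le\sqrt n,\qquad -n\le\psi'\le0,\qquad \rho(y)-n\lambda\le\psi\le\rho(y)+n\sqrt m .\end{gathered} \tag{4}$$
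Integration by parts gives $\lambda\psi=N+\mathbb E_\lambda\langle x,y-x\rangle$ and
$$\frac{\Delta p_\lambda}{p_\lambda}=|g_\lambda|^2-\operatorname{div}g_\lambda=\mathbb E_\lambda|y-x|^2-N=n\lambda^2-\lambda\mathbb E_\lambda\Delta\rho=\langle y,g_\lambda\rangle-\lambda\psi . \tag{5}$$

Given $(Y,x)$, the variable $u=\log\lambda$ has score $N+\ell(\lambda)-\lambda\rho(x)$. So $W=\lambda\rho(x)/N$ satisfies $\mathbb E[W^{k+1}\mid x]=\mathbb E[W^k(1+(k+\ell)/N)\mid x]$. Its law is $\mathrm{Gamma}(N,N)$ reweighted by a factor between $\min(W,1/W)$ and $\max(W,1/W)$. For large $N$ it follows that
$$\mathbb E[W^k\mid x]=1+O(1/N)\quad(k=-1,1,2),\qquad \mathbb E\big[1+W;\ W\notin[\tfrac12,2]\ \big|\ x\big]\le e^{-cN}. \tag{6}$$
Likewise the density of $u$, given $x$ or given $Y$, is at most $C\sqrt N$.

Finally let $p=\int p_\lambda h\,d\lambda$ and $g=-\nabla\log p=\mathbb E[g_\lambda\mid Y=y]$, so that $\hat X=Y-g(Y)$. Put
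$$G_\lambda=2\operatorname{div}g_\lambda-|g_\lambda|^2,\qquad V(y)=\mathbb E\big[|g_\lambda-g|^2\ \big|\ Y=y\big].$$

**Proposition 3.2.** *We have $N-R(X)=\mathbb EG_\lambda(Y)-\mathbb EV(Y)$. Moreover $R(X)\le|X|^2+1$, and $\hat X$ is admissible.*

*Proof.* Stein's lemma gives $N-R=\mathbb EG(Y)$, where
$$G=2\operatorname{div}g-|g|^2=|g|^2-2\Delta p/p=\operatorname{div}g-\Delta p/p .$$
The same expressions hold for $G_\lambda$, and $\Delta p/p$ is the posterior average of $\Delta p_\lambda/p_\lambda$. The middle expression therefore gives the first claim.

The last expression and (5) give
$$R=N-\mathbb E[\lambda\rho(x)]+\langle X,\mathbb Eg\rangle=|X|^2-\langle X,\mathbb E\hat X\rangle-\mathbb E\ell(\lambda).$$
The map $X\mapsto\mathbb E\hat X$ is odd and has positive semidefinite Jacobian, so $\langle X,\mathbb E\hat X\rangle\ge0$.

The prior is proper and its Bayes risk is at most $N$. Its almost everywhere unique Bayes rule is therefore admissible. ∎

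### 3.2 Large Signals

The obstruction to minimaxity is found by the classical device of expanding the risk at infinity.

**Proposition 3.3.** *Replace the nuclear norm in (1) by any norm $\rho$ that is smooth near $X_0\ne0$. With $\alpha=N+\ell_0$,*
$$\lim_{\tau\to\infty}\tau^2\big(R(\tau X_0)-N\big)=\frac{\alpha}{\rho^2}\Big((\alpha+2)|\nabla\rho|^2-2\rho\,\Delta\rho\Big)\Big|_{X_0}.$$

*Proof.* The marginal prior has the form $f(\rho)$. By the moment recursion above, as $\rho\to\infty$,
$$-f'/f=\mathbb E[\lambda\mid x]\sim\alpha/\rho,\qquad f''/f=\mathbb E[\lambda^2\mid x]\sim\alpha(\alpha+1)/\rho^2 .$$
Suppose $|y-\tau X_0|\le\sqrt\tau$. Cutting the prior off smoothly between distances $2\sqrt\tau$ and $3\sqrt\tau$ from $\tau X_0$ changes $p$, $\nabla p$ and $\Delta p$ at $y$ by amounts exponentially small in $\tau$, while $p(y)$ is only polynomially small. Hence, uniformly in such $y$,
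$$\tau g\to\frac{\alpha\nabla\rho}{\rho},\qquad \tau^2\frac{\Delta p}p\to\frac{\alpha(\alpha+1)|\nabla\rho|^2}{\rho^2}-\frac{\alpha\Delta\rho}\rho,$$
with the right sides evaluated at $X_0$. The remaining $y$ have exponentially small probability, and $|G|\le2N+2|y|^2$ for any norm. Now use $R-N=\mathbb E[2\Delta p/p-|g|^2]$. ∎

For the nuclear norm take $X_0=(I_n,0)$. Then $\rho=|\nabla\rho|^2=n$ and $\Delta\rho=n(n-1)/2+n\nu$, so the limit is
$$\frac\alpha n\big(2+\ell_0-n(m-n-1)\big).$$
This completes Theorem 3.1(a). For the $\ell_1$ norm, $\Delta\rho=0$ near any point with no zero coordinate. So the Bayesian lasso (Park and Casella, 2008) with a hyperprior satisfying (2) is never minimax.

### 3.3 Repulsion of the Posterior Singular Values

For the converse, (4) and (5) give
$$G_\lambda\ge\mathbb E_\lambda\big[\lambda\Delta\rho+\lambda A(x,\lambda)-n\lambda^2\big]. \tag{7}$$
By (6), $\lambda$ is close to $N/\rho(x)$. At that value the bracket equals $N\varepsilon(H_0+H_1-1)$, where
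$$\bar s=\frac{\rho(x)}n,\qquad \varepsilon=\frac m{\bar s^2},\qquad H_0=\frac{\bar s}N\Delta\rho,\qquad H_1=\frac{\bar s}NA(x,\varepsilon\bar s).$$

We would like $H_0+H_1>1$, but this is false pointwise. For a large, nearly square $x$ with equal singular values, the sum is about $\frac12+\frac1{2(1+\varepsilon)}$. We need the singular values of $x$ to be spread out, whatever $X$ is.

**Proposition 3.4.** *Let $w$ be a spectral field with Lipschitz coefficients, compactly supported away from $0$. If $w_1\ge\dots\ge w_n$ and $\sum_iw_i=0$, then*
$$2\,\mathbb E\operatorname{div}w(x)\le\mathbb E\langle w(x),x\rangle .$$

The proof is in Appendix A. The factor $2$ appears because $x$ has received two doses of noise, one from the observation and one from the posterior draw. This is just enough to close the gap.

**Proposition 3.5.** *There is an absolute $c_0\in(0,\frac18]$ such that, for $m\ge m_0$,*
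$$\mathbb E[H_0+H_1\mid\rho(x)]\ge1+c_0\min(\varepsilon^2,\varepsilon^{-1})+\frac{k_\nu}{m(1+\varepsilon)}-\frac CN,$$
*where $k_\nu=(\nu-1)/2$ for $\nu\ge1$ and $k_0=-C$.*

We prove this in Appendix B.

### 3.4 The Cost of Learning $\lambda$

It remains to control $V$ and the upper tail of $\lambda$. Put
$$L=4N^{0.35}\sqrt m,\qquad \mathcal E=\mathbb EV(Y)+\mathbb E\big[N^2+|Y|^2;\ \lambda>L/4\big].$$

**Proposition 3.6.** *Let $\delta=c_0/20$ and $m\ge m_0$.*

*(i) If $\rho(X)\ge n\sqrt m\log m$, then $\mathcal E\le Ce_X$.*

*(ii) If $\rho(X)\le n\sqrt m\log m$ and $|X|^2\ge(1-\delta)N$, then $\mathcal E\le Nm^{-1/5}$.*

The proof, in Appendix C, does not require the posterior of $\lambda$ to be unimodal.

*Proof of Theorem 3.1(b) and (c).* If $|X|^2\le(1-\delta)N$, both claims follow from $R\le|X|^2+1$. Assume otherwise.

In Proposition 3.2, use $G_\lambda\ge-|Y|^2$ when $\lambda>L$, and use (7) when $\lambda\le L$. Condition the latter contribution on $x$.

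Suppose first that $N/\rho(x)\le L/2$, so that $W\le2$ implies $\lambda\le L$. Each term of $\lambda A(x,\lambda)$ is convex in $1/\lambda$. By (6) and Jensen's inequality, the contribution is at least
$$N\varepsilon\big[(1-C/N)(H_0+H_1)-1-C/N\big].$$
Here $\varepsilon\le4N^{0.7}$. So by Proposition 3.5, its expectation given $\rho(x)$ is at least
$$B(\varepsilon)=\frac{c_0}2N\min(\varepsilon^3,1)+\frac{\varepsilon}{1+\varepsilon}(nk_\nu-C).$$

If instead $N/\rho(x)>L/2$, the contribution is at least $-nL^2\ge-16N^2$. This event has probability at most $2\mathbb P(\lambda>L/4)$. Since $B\le CN$, we conclude that
$$N-R\ge\mathbb EB(\varepsilon)-C\mathcal E .$$

By (4), $\mathbb E\rho(x)\le\rho(X)+2n\sqrt m$. Hence $\varepsilon\ge e_X/16$ with probability at least $\frac12$.

If $\nu\ge2$, then $n(\nu-1)\ge m-2$ is large. So $B$ is nonnegative and increasing, and $\mathbb EB\ge cNe_X^3+cn(\nu-1)e_X$.

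If $\nu\le1$, use $\frac{c_0}4n^2z^3-Cnz\ge-C\sqrt n$ with $z=\min(\varepsilon,1)$. This gives $\mathbb EB\ge cNe_X^3-C\sqrt n$.

In case (i) of Proposition 3.6, $C\mathcal E$ is absorbed by the second term of either bound. In case (ii) it is absorbed by the first, because $e_X^3\ge c(\log m)^{-6}$. ∎

## 4 Bayesian Prediction

The guarantee extends to the predictive distribution of a replicate $\tilde Y\sim N(X,vI)$, for any $v>0$.

**Corollary 4.1.** *If $m\ge m_0$ and $m\ge n+2$, the predictive density under (1) has smaller Kullback–Leibler risk than the flat prior predictive density $N(Y,(1+v)I)$, at every $X$.*

*Proof.* Let $R_t$ be the risk of the posterior mean under the same prior when the noise variance is $t$. By Brown et al. (2008), the improvement in Kullback–Leibler risk equals
$$\frac12\int_{v/(1+v)}^1\frac{Nt-R_t(X)}{t^2}\,dt .$$
Rescaling to unit noise replaces $\ell(\lambda)$ by $\ell(\lambda/\sqrt t)$, which satisfies (2) for $t\le1$. So the integrand is positive by Theorem 3.1(b). ∎

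## 5 Discussion

Learning $\lambda$ turns a family of estimators, none of which is minimax, into one that is minimax and admissible. The reason is specific to matrices. The $\ell_1$ sphere is flat almost everywhere, whereas the nuclear norm sphere is curved in $nm-n(n+1)/2$ directions. That is more than half of all directions precisely when $m\ge n+2$.

Several questions remain. We have not computed $m_0$, and we do not claim that the $60\times60$ images of Segert and Wycoff lie above it. We conjecture that $n(m-n-1)>2+\ell_0$ suffices at every size for the two half Cauchy hyperpriors. We have not shown that the order $\sqrt n$ in Theorem 3.1(c) is attained. Unknown noise variance and missing entries are not covered.

## References

Bellec, P. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.

Bhagwat, P., Strawderman, W. and George, E. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

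Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12.

Bourgade, P. and Yau, H.-T. (2017). The eigenvector moment flow and local quantum unique ergodicity. *Comm. Math. Phys.* 350.

Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Brown, L., George, E. and Xu, X. (2008). Admissible predictive density estimation. *Ann. Statist.* 36.

Candès, E., Sing-Long, C. and Trzasko, J. (2013). Unbiased risk estimates for singular value thresholding and spectral estimators. *IEEE Trans. Signal Process.* 61.

Coulson, D. and Wells, M. (2026). Minimaxity and admissibility of Bayesian neural networks. arXiv:2604.04673.

Dalalyan, A., Grappin, E. and Paris, Q. (2018). On the exponentially weighted aggregate with the Laplace prior. *Ann. Statist.* 46.

Donoho, D. and Gavish, M. (2014). Minimax risk of matrix denoising by singular value thresholding. *Ann. Statist.* 42.

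Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika* 59.

Fourdrinier, D., Strawderman, W. and Wells, M. (1998). On the construction of Bayes minimax estimators. *Ann. Statist.* 26.

Matsuda, T. and Komaki, F. (2015). Singular value shrinkage priors for Bayesian prediction. *Biometrika* 102.

Park, T. and Casella, G. (2008). The Bayesian lasso. *J. Amer. Statist. Assoc.* 103.

Pereyra, M. (2016). Proximal Markov chain Monte Carlo algorithms. *Stat. Comput.* 26.

Segert, S. and Wycoff, N. (2025). A probabilistic basis for low-rank matrix learning. arXiv:2510.05447.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

Strawderman, W. (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.* 42.

Tolbert, C. (2026). Nuclear norm-regularized Bayesian matrix completion. arXiv:2609.30078.

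Tsukuma, H. (2008). Admissibility and minimaxity of Bayes estimators for a normal mean matrix. *J. Multivariate Anal.* 99.

## Appendix A: Repulsion Inequality Proof

Call a spectral field *ordered* if its coefficients satisfy $f_1\ge\dots\ge f_n\ge0$. The gradient of a smooth convex $O(n)\times O(m)$ invariant function is ordered, as one sees by restricting the function to diagonal matrices. By (4), $g_\lambda$ and $y-g_\lambda$ are ordered, and hence so is $g$. Let $\phi$ be the standard normal density on $\mathbb R^{n\times m}$.

**Lemma A.1.** *If $F$ is bounded, continuous and ordered, then the coefficients of $F*\phi$ satisfy $f_1\ge\dots\ge f_n$.*

*Proof.* We use a singular value analogue of the eigenvector moment flow of Bourgade and Yau (2017). Convolution with a Gaussian preserves equivariance, and so preserves spectral fields.

A spectral field is $\sum_if_i\nabla s_i$, and $\nabla s_i=u_iv_i^\top$ does not change when only the singular values move. Its Laplacian is therefore $\sum_i(\Delta f_i\,\nabla s_i+f_i\nabla\Delta s_i)$. By (3), this has coefficients $\Delta f+Mf$, where
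$$(Mf)_i=\sum_{j\ne i}\Big[\frac{f_j-f_i}{(s_i-s_j)^2}-\frac{f_j+f_i}{(s_i+s_j)^2}\Big]-\nu\frac{f_i}{s_i^2}.$$
The matrix $M=M(s)$ is symmetric and negative semidefinite.

Suppose $m>n$. We claim that the flow $\dot f=Mf$ preserves the cone $\{f_1\ge\dots\ge f_n\ge0\}$, even when $s$ varies with time. On the face $f_n=0$, clearly $(Mf)_n\ge0$. On the face $f_i=f_{i+1}=z$, the difference $(Mf)_i-(Mf)_{i+1}$ equals $\nu z(s_{i+1}^{-2}-s_i^{-2})$ plus
$$\sum_{j\ne i,i+1}\Big\{(f_j-z)\big[(s_i-s_j)^{-2}-(s_{i+1}-s_j)^{-2}\big]+(f_j+z)\big[(s_{i+1}+s_j)^{-2}-(s_i+s_j)^{-2}\big]\Big\}.$$
Every term is nonnegative, which proves the claim.

Run a matrix Brownian motion from a point with distinct positive singular values, and let $s(t)$ be its singular values. They stay distinct and positive, because the exceptional matrices form an algebraic set of codimension at least two. Let $\dot U_t=\frac12U_tM(s(t))$ with $U_0=I$. Then $U_t$ is a contraction that preserves the cone.

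Let $f^t$ be the coefficients of $F$ convolved with $N(0,tI)$. By Itô's formula, $U_tf^{1-t}(s(t))$ is a bounded martingale. So $f^1(s(0))=\mathbb E[U_1f^0(s(1))]$ lies in the cone.

If $m=n\ge2$, take both SVD factors in $SO(n)$, so that $s_n$ carries the sign of the determinant. The same argument then applies on $\{s_1>\dots>s_{n-1}>|s_n|\}$, with the cone $\{f_1\ge\dots\ge f_{n-1}\ge|f_n|\}$. The one new face is handled by the symmetry $(s_n,f_n)\mapsto(-s_n,-f_n)$. ∎

*Proof of Proposition 3.4.* Both sides are unchanged if we multiply $X$ on the left and right by independent Haar orthogonal matrices. Let $p_X$ be the resulting density of $Y$. The field $\tilde X(y)=y+\nabla\log p_X(y)$ is the gradient of an invariant cumulant generating function, so it is ordered.

Let $\pi$ be the marginal prior and $\Psi=p_X/p$. The density of $x$ is $\pi Q$, where $Q=\Psi*\phi$. We have $\nabla\Psi=\Psi\,(\tilde X+g-y)$ and $(y\Psi)*\phi=xQ+\nabla Q$. Therefore
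$$2\nabla Q+xQ=\big(\Psi\,(\tilde X+g)\big)*\phi .$$
The field $\Psi\,(\tilde X+g)$ is ordered. It is bounded because $p_X$ has Gaussian tails while $p$ decays only polynomially. Lemma A.1 and Chebyshev's sum inequality now give $\langle w,2\nabla Q+xQ\rangle\ge0$.

Finally $\langle w,\nabla\pi\rangle=0$, because $\pi$ is a function of $\rho$ and $\sum_iw_i=0$. Integrating by parts,
$$2\,\mathbb E\operatorname{div}w=-2\int\pi\langle w,\nabla Q\rangle\le\int\pi Q\,\langle w,x\rangle .\qquad∎$$

## Appendix B: Curvature Inequality Proof

Put $t_i=s_i/\bar s$, and let a bar denote an average over $i$, so that $\bar t=1$. We will choose parameters $b\ge1+\varepsilon$ and $\theta\in(0,1]$, depending on $\varepsilon$, such that $\kappa=(b-\theta)/(2\varepsilon)\le1$. Define
$$r=\frac1{t+b},\qquad a=\bar r=\frac1{T+b},\qquad J=\frac{b+\theta}{bT+\theta^2},\qquad \mu=\chi(T)\frac{J(b-\theta)}a .$$
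The second equation defines $T$, and $T\in(0,1]$ by Jensen's inequality. The function $\chi$ is $0$ below $T_1$, is $1$ above $T_2$, and is linear between. The thresholds $\frac19\le T_1<T_2$ are chosen below.

### B.1 The Test Field

Take $w_i=\bar s\mu(a-r_i)/(2\varepsilon)$. These coefficients are nonincreasing in $i$, and they sum to zero even if $\bar s$ is treated as a free parameter. So their dependence on $\bar s$ contributes nothing to (3).

For the same reason, multiplying $w$ by a nonnegative test function of $\rho$ creates no new terms. Proposition 3.4 therefore holds for $w$ conditionally on $\rho(x)$.

Write $r'=1/(t'+b)$ and $\xi=1+\chi J\kappa(1-T)$, and set
$$\begin{aligned}K_1(t,t')&=\frac{1+\mu(a-brr')}{t+t'}+\frac1{t+t'+2\varepsilon}-\xi,\\ K_2(t)&=\frac{1+\mu(a-r)}t+\frac1{t+\varepsilon}-\xi,\qquad K_3(t)=\mu r^2-\xi .\end{aligned}$$
Formula (3) gives
$$N(H_0+H_1-1)+\varepsilon\big(2\operatorname{div}w-\langle w,x\rangle\big)=S-\mu\overline{r^2}+\partial_a\mu\,\operatorname{Cov}(r,r^2), \tag{8}$$
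where the covariance is over $i$ and
$$S=\sum_{i\ne j}K_1(t_i,t_j)+\nu\sum_iK_2(t_i)+\sum_iK_3(t_i).$$

When $\chi=1$ we have $1+\mu a=b\mu/(b^2-\theta^2)$. Hence, for every value of $\chi$,
$$1+\mu(a-1/b)\ge0. \tag{9}$$
When $m=n$, the singular part of the left side of (8) is $\bar s\varsigma$ times the quantity in (9), so we may discard it.

Our choices will satisfy $\mu\le Cb^2$ and $|\partial_a\mu|\le Cb^4$. Also $0\le\operatorname{Cov}(r,r^2)\le\frac2b\,a(\frac1b-a)\le2b^{-4}$. So the last two terms of (8) are $O(1)$. Proposition 3.5 thus follows from the deterministic inequality
$$S\ge N\varphi+\frac{nk_\nu}{1+\varepsilon},\qquad \varphi=c_0\min(\varepsilon^2,\varepsilon^{-1}). \tag{10}$$

### B.2 The Pair Term

We first show that $[K_1]\ge\varphi$, where $[\,\cdot\,]$ denotes the average over all $n^2$ pairs $(t_i,t_j)$. With $\omega=(t-\theta)/(t+\theta)$,
$$\frac1{t+t'}=\frac{2\theta}{(t+\theta)(t'+\theta)}\cdot\frac1{1-\omega\omega'} . \tag{11}$$

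We need three estimates. First, when $\chi=1$, (11) gives
$$\frac{1+\mu(a-brr')}{t+t'}=\frac{Jb}a\,rr'\Big(1+\frac{(t-\theta)(t'-\theta)}{(b+\theta)(t+t')}\Big)\ge\frac{Jb}a\,rr'\Big(1+\frac{2\theta\,\omega\omega'}{b+\theta}\Big). \tag{12}$$
The right side has average at least $Jba$.

Second, apply (11) with $t+\varepsilon$ in place of $t$ and $b-\varepsilon$ in place of $\theta$. Writing $\tilde\omega$ for the corresponding ratio,
$$\frac1{t+t'+2\varepsilon}\ge2(b-\varepsilon)\,rr'(1+\tilde\omega\tilde\omega'). \tag{13}$$
So the left side has average at least $2(b-\varepsilon)a^2$. By Jensen's inequality its average is also at least $1/(2+2\varepsilon)$. Let $k(T)$ denote whichever of these two bounds we select.

Third, by Cauchy–Schwarz,
$$\Big[\frac1{t+t'}\Big]\ge\frac{[rr']^2}{[r^2r'^2(t+t')]}=\frac{a^4}{2\,\overline{r^2}\,(a-b\overline{r^2})}\ge\frac1{2T}. \tag{14}$$
The last step uses $\overline{r^2}\ge a^2\ge a/(2b)$.

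Since $K_1$ is affine in $\chi$, these estimates give $[K_1]\ge\chi F_1+(1-\chi)F_0$, where
$$F_1=J\Big(\frac b{b+T}-\kappa(1-T)\Big)+k(T)-1,\qquad F_0=\frac1{2T}+k(T)-1 .$$
The function $F_0$ is decreasing. So it suffices to have $F_1\ge\varphi$ on $[T_1,1]$ and $F_0(T_2)\ge\varphi$.

**The case $\varepsilon<4$.** Let $d=\sqrt{1+\varepsilon^2}-\varepsilon\in(\frac19,1)$, so that $1-d$ is comparable to $\varepsilon$. Take $b=1/d$, $\theta=d$ and $k=2(b-\varepsilon)a^2$. Then $\kappa=1$, and $F_1$ factors as
$$F_1=\frac{d^2(T-d)\big\{d^2(T^2-d^2)+(1-d)\big(1-(1-d)T-d^3\big)\big\}}{(T+d^3)(1+dT)^2}.$$
Since $1-(1-d)T\ge d\ge d^3$, we get $F_1\ge c(T-d)^2$ on $[d,1]$. Also
$$F_0(d)=\frac{(1-d)(1-d+2d^2)}{2d(1+d^2)}\ge\frac{1-d}5,$$
and $|F_0'|\le C$ on $[d,1]$.

So we may take $T_j=d+j\beta(1-d)$ for a small absolute $\beta>0$. The required bounds on $\mu$ hold because $b-\theta=2\varepsilon$ and $|\chi'|\le C/\varepsilon$.

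**The case $\varepsilon\ge4$.** Take $b=2\varepsilon\ge8$, $\theta=\frac12$, $k=1/(b+2)$, $T_1=0.4$ and $T_2=0.45$. Then $F_0(T_2)\ge\frac19$, and the bounds on $\mu$ are immediate. Using $b/(b+T)\ge1-T/b$,
$$F_1\ge\frac{(b+\frac12)\big((2b-3)T+1\big)}{2b\,(bT+\frac14)}+\frac1{b+2}-1 .$$
The right side decreases in $T$. At $T=1$ it equals
$$\frac{b^2-7b-4}{b(b+2)(4b+1)}\ge\frac c\varepsilon .$$

This proves $[K_1]\ge\varphi$ for a small enough $c_0$. The argument used only $\bar r=a$ and $\bar t\le1$. Applying it to the constant configuration $t\equiv T$ gives $K_1(T,T)\ge\varphi$ as well.

### B.3 Complete Result

Suppose $\nu\ge1$. The identity $K_2(t)+K_3(t)=2K_1(t,t)$ gives
$$S=n^2[K_1]+\tfrac12\sum_i(K_2+K_3)(t_i)+(\nu-1)\sum_iK_2(t_i).$$
Both $K_2$ and $K_3$ are convex functions of $r$. For $K_2$ this follows from (9), from $r/t=(1/t-r)/b$, and from $b\ge\varepsilon$. By Jensen's inequality we may replace each $t_i$ in the last two sums by $T$.

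Moreover $J-\frac1T=\frac{\theta(T-\theta)}{T(bT+\theta^2)}\le\frac1{4b}$, so
$$K_2(T)\ge\frac1{T+\varepsilon}-(1-T)\Big(J-\frac1T\Big)\ge\frac3{4(1+\varepsilon)}\ge\varphi+\frac1{2(1+\varepsilon)} .$$
This proves (10).

Now suppose $\nu=0$. We repeat B.2 with the diagonal pairs removed.

- When $\chi=1$, a diagonal term of the minorant in (12) exceeds the term $\mu r^2$ of $K_3$ by at most $3\theta Jr^2/a\le C/b$.
- A diagonal term of the minorant in (13) is at most $C/b$. When $\varepsilon\ge4$, so is a diagonal term of $1/(t+t'+2\varepsilon)$ itself.
- The bound (14) loses a factor of at most $(1-2/n)^2$, since $\overline{r^2}\le2a^2$. This lowers $F_0(T_2)$ by at most $C/n$. When $\varepsilon\ge4$, the loss is absorbed by $F_0(T_2)\ge\frac19$.

Hence $S\ge N\varphi-Cn/(1+\varepsilon)$, which is (10). ∎

## Appendix C: Fluctuations of $\lambda$

Let $P(u\mid y)\le C\sqrt N$ be the posterior density of $u=\log\lambda$. Then
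$$\partial_u\log P(u\mid y)=N+\ell(\lambda)-\lambda\psi(\lambda). \tag{15}$$
Under a log-concave measure, the second moment of a norm is at most an absolute constant times its squared mean (Borell, 1974). Therefore
$$N-\lambda\psi=\mathbb E_\lambda|x|^2-\langle y,\mathbb E_\lambda x\rangle\le\mathbb E_\lambda\rho^2\le C\psi^2 .$$
If the left side is positive, then $\psi\le N/\lambda$. So (15) is at most $-\frac18$ for $\lambda\ge N^2$, whatever $y$ is.

### C.1 Strong Signals

Let $\varrho=\rho(X)\ge n\sqrt m\log m$ and $\lambda_1=\frac18\sqrt m\log m$. Then $\lambda_1\le\min(\varrho/(8n),L/4)$ and $\lambda_1\varrho\ge\frac18N\log^2m$.

Since $\rho(Z)\le\sqrt n|Z|$, we have $\rho(Y)\ge\varrho/2$ outside an event of probability at most $e^{-c\lambda_1\varrho}$. Fix such a value $y$. By (4),
$$(\lambda\psi)'\ge\rho(y)-2n\lambda\ge\varrho/4\qquad\text{on }(0,\lambda_1].$$
So (15) is at most $-c\lambda_1\varrho$ on $[\lambda_1/2,\lambda_1]$. Between $\lambda_1$ and $N^2$, $\log P(u\mid y)$ rises by at most $CN\log m$, and beyond $N^2$ it falls at rate at least $\frac18$. Hence $\mathbb P(\lambda>\lambda_1\mid y)\le e^{-c\lambda_1\varrho}$.

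Let $\lambda_*\le\lambda_1$ solve $\lambda\psi(\lambda)=N$. By (4),
$$V(y)\le\mathbb E\big[|g_\lambda-g_{\lambda_*}|^2\mid y\big]\le\frac{16n}{\varrho^2}\,\mathbb E\big[(\lambda\psi-N)^2\mid y\big]+4|y|^2e^{-c\lambda_1\varrho}.$$
By Jensen's inequality and (6), the last expectation is at most $N^2\mathbb E[(W-1)^2\mid y]\le CN$. So the first term is at most $CnN/\varrho^2\le Ce_X$.

On the exceptional event use $V\le|Y|^2$. All remaining contributions to $\mathcal E$ are at most $(N\varrho)^Ce^{-c\lambda_1\varrho}\le e_X$. This proves Proposition 3.6(i).

### C.2 Moderate Signals: The Tail

Assume the hypotheses of Proposition 3.6(ii). We have $H_1\le1/\varepsilon$, and $H_0\ge\frac13$ by Jensen's inequality. Use Proposition 3.5 for $\varepsilon\ge1$ and the bound $H_0\ge\frac13$ for $\varepsilon<1$. This gives, for an absolute $C_1$,
$$\mathbb E[H_0\mid\rho(x)]\ge1-\frac{1-10\delta}\varepsilon-\frac{C_1}N .$$

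Conditioning on $\lambda$ reweights the law of $x$ by a function of $\rho(x)$ only. Also $\lambda\Delta\rho=n\lambda^2H_0/W$ and $n\lambda^2=N\varepsilon W^2$. With $\bar W=\mathbb E[W\mid\lambda]$, (5) and Jensen's inequality therefore give
$$\mathbb E\big[|Y-x|^2\mid\lambda\big]\le N+n\lambda^2\Big(1-\frac{1-C_1/N}{\bar W}\Big)+(1-10\delta)N\bar W. \tag{16}$$

Let $\lambda\ge N^{0.3}\sqrt m\ge N^{0.55}$, and suppose that $\bar W\le1-C_1/N+\delta m/\lambda^2$. Then the right side of (16) is at most $(2-7\delta)N$. Also $\mathbb E[|x|\mid\lambda]\le2N/\lambda=o(\sqrt N)$. By Markov's inequality, the event $\{|Y|^2\le(2-2\delta)N\}$ has probability at least $c$ given $\lambda$.

Unconditionally this event has probability at most $e^{-cN}$, because $|X|^2\ge(1-\delta)N$. Since $P(u\mid y)\le C\sqrt N$, the marginal density $P(u)=\mathbb EP(u\mid Y)$ is at most $e^{-cN}$ at such a $\lambda$.

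Now $(\log P)'=N+\ell-N\bar W$. So for every $\lambda\ge N^{0.3}\sqrt m$,
$$\text{either}\quad P(u)\le e^{-cN}\quad\text{or}\quad(\log P)'(u)\le C-\delta Nm/\lambda^2 .$$
Integrate from the left end of this range, or from the last point at which the first alternative holds. We obtain $P(u)\le N^Ce^{-cN^{0.4}}$ for $L/4\le\lambda\le N^2$. Together with the decay beyond $N^2$, this gives
$$\mathbb P(\lambda>L/4)\le e^{-N^{1/3}}.$$
As $|X|\le N$, the second term of $\mathcal E$ is at most $1$.

### C.3 Moderate Signals: The Variance

Take $X$ diagonal. Differentiating $g=\mathbb E[g_\lambda\mid y]$ gives $V=\mathbb E[\operatorname{div}g_\lambda\mid y]-\operatorname{div}g$. For each fixed $\lambda$, let $\bar g_\lambda$ be the mean of $g_\lambda(X+Z)$ over $Z$, and put
$$D_\lambda=\operatorname{div}g_\lambda(Y)-\langle Z,g_\lambda(Y)-\bar g_\lambda\rangle .$$
By Stein's lemma, $\mathbb EV=\mathbb ED_\lambda-\mathbb E\langle Z,\bar g_\lambda\rangle$, where $\lambda$ is now the posterior draw.

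By sign symmetry, $\bar g_\lambda$ is diagonal. Its nuclear norm is at most $\mathbb E\rho(Y)$, because $g_\lambda$ and $y-g_\lambda$ both have nonnegative coefficients. Hence
$$\mathbb E|\langle Z,\bar g_\lambda\rangle|\le\mathbb E\max_i|Z_{ii}|\cdot\mathbb E\rho(Y)\le Cn\sqrt m\log^2m .$$

For fixed $\lambda$, the second order Stein identity (Bellec and Zhang, 2021) reads
$$\mathbb ED_\lambda^2=\mathbb E|g_\lambda-\bar g_\lambda|^2+\mathbb E\operatorname{tr}\big((\nabla g_\lambda)^2\big).$$
This is at most $2N$, by (4) and the Gaussian Poincaré inequality. Since $P(u\mid y)\le C\sqrt N$, the posterior draw satisfies
$$\mathbb E\big[D_\lambda^2;\ N^{-3}\le\lambda\le L\big]\le CN^{3/2}\log N .$$

The draw falls outside this range with probability at most $CN^{-3}$, by C.2, (6) and Markov's inequality for $\rho(x)$. There we use $|D_\lambda|\le N+|Z|(|Y|+\mathbb E|Y|)$, whose $L^2$ norm is at most $CN^{3/2}$. Altogether,
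$$\mathbb EV\le CN^{3/4}\sqrt{\log N}+Cn\sqrt m\log^2m=o(Nm^{-1/5}).$$
This proves Proposition 3.6(ii). ∎
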